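\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A two-thirds law for stochastic convex optimization\\ and best function identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many noisy oracle calls are needed to minimize a nonsmooth convex function, and to decide which of $K$ such functions has the smallest minimum. Let $d$ be the dimension, $R$ the radius of the domain, $\sigma^2$ the gradient variance and $\eps$ the accuracy, and put $s=\sigma R/\eps$. We prove that $\tO(d+ds^{2/3}+s^2)$ stochastic gradients suffice for one function. The Lipschitz constant enters only through logarithms, and nothing is assumed about the noise beyond its variance. The best published bound of this kind is $\tO(d+ds^2)$. Thus the statistical limit $s^2$ is attained, up to logarithms, as soon as $s\ge d^{3/4}$. In that range, best function identification costs no more than best arm identification. For $d\ge s^2$ the bound also holds with inexact subgradients, and for such oracles we prove that the exponent $2/3$ is optimal. The results concern oracle complexity, and the method is not computationally efficient.
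\end{abstract}

\section{Introduction}

In best arm identification, an agent samples from $K$ unknown distributions and must name one whose mean is within $\eps$ of the smallest. With unit variances and gaps $\Delta_i$, about $\sum_i\max(\Delta_i,\eps)^{-2}$ samples suffice~\cite{evendar}. Motivated by model selection, Dorn, Katrutsa, Latypov and Soboleva~\cite{dorn} replaced each arm by a convex function that still has to be minimized. They called this problem best function identification (BFI). Their \textsf{F-LCB} scheme converts the convergence rate of a base optimizer into an identification bound. Their BFI bounds and their lower bounds concern deterministic oracles.

With stochastic gradients, the main obstacle is that the best base optimizer is unknown. Consider an $M$-Lipschitz convex function on a ball of radius $R$ in $\bbR^d$, and put $s=\sigma R/\eps$. Without noise, cutting planes need $\tO(d)$ calls. Noise alone forces $\Omega(s^2)$ calls. Stochastic gradient descent pays $s^2+(MR/\eps)^2$, which is large for steep functions. Cutting planes with minibatches avoid the polynomial dependence on $M$, but they pay $s^2$ for each of their $\tO(d)$ cuts. How strongly must dimension and noise interact? Our answer is expressed through
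\begin{equation}\label{eq:Q}
Q(\eps)=d+d\Bigl(\frac{\sigma R}{\eps}\Bigr)^{2/3}+\Bigl(\frac{\sigma R}{\eps}\Bigr)^{2}.
\end{equation}

This paper makes three contributions.
\begin{itemize}
\item We prove that $\tO(Q(\eps))$ stochastic gradients suffice to minimize one function (Theorem~\ref{thm:upper}). For $s\ge1$ this saves a factor $\min(d,s^{4/3})$ over minibatch cutting planes. The optimal rate $\tO(\sigma R/\sqrt T)$ is reached after $T=\tO(d^{3/2})$ calls.
\item We prove that the term $ds^{2/3}$ is necessary for oracles that return approximate subgradients (Theorem~\ref{thm:lower}). For these oracles our upper and lower bounds match when $d\ge s^2$.
\item We solve stochastic BFI with $\tO\bigl(\sum_iQ(\max(\Delta_i,\eps))\bigr)$ calls (Theorem~\ref{thm:bfi}), and determine its minimax complexity in two regimes (Corollary~\ref{cor}).
\end{itemize}

\paragraph{Related works}
The deterministic and the dimension-free bounds go back to Nemirovsky and Yudin~\cite{ny}. Cutting planes with minibatches are analyzed in~\cite{gladin,sz,obozov}. The closest work is by Marsden, O'Carroll, Sidford and Zhang~\cite{marsden}. They obtain $\tO(d+s^2)$ for isotropic noise and $\tO(d+ds^2)$ under a variance bound. Their Open Problem~1 asks for $\tO(d+s^2)$ under a variance bound alone. Theorem~\ref{thm:upper} gives that bound for all $s\ge d^{3/4}$.

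Our upper bound passes to a Bayesian problem by minimax duality and compares progress with information gain, as in~\cite{rvr,bdkp}. Its potential uses nested partitions, in the spirit of chained mutual information~\cite{aav}, and a Gaussian observation of the minimizer, as in stochastic localization~\cite{em}. The lower bound combines the chain of~\cite{ny}, a wall in the spirit of~\cite{bjlls}, and a hidden linear tube. Rajaraman and Han~\cite{rh} used such a tube for zeroth-order feedback. Inexact oracles were studied in~\cite{dgn}, and their stochastic versions in~\cite{dg}.

\section{Problem statement}

\subsection{Notation for function classes and oracles}

All functions are convex and $M$-Lipschitz on the Euclidean ball $\mathcal X\subset\bbR^d$ of radius $R$. A query $x\in\mathcal X$ returns a random value $\hat f$ and a random vector $g$. We write $\nabla=\E g$. Repeated queries at $x$ give independent samples from the same law. This law satisfies $\|\nabla\|\le M$ and
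\begin{gather*}
\E\|g-\nabla\|^2\le\sigma^2,\qquad \operatorname{Var}\hat f\le\sigma^2R^2,\qquad |\E\hat f-f(x)|\le\delta,\\
f(z)\ge f(x)+\ip{\nabla}{z-x}-\delta\quad\text{for all }z\in\mathcal X.
\end{gather*}

\begin{definition}
The oracle is \emph{unbiased} if $\delta=0$ and all the laws are fixed in advance. It is \emph{$\delta$-inexact} if the conditions hold with the given $\delta$, and the law at $x$ may be chosen from the history when $x$ is first queried.
\end{definition}

The unbiased oracle is the standard stochastic first-order oracle. Algorithms may be randomized and know $d,M,R,\sigma$. We count their queries in the worst case. The notation $\tO$ hides powers of logarithms of $d$, $MR/\eps$, $s$, $K$ and the inverse failure probability. We write $\|g\|_B^2=g^\top Bg$.

\subsection{Best function identification problem (BFI)}

There are $K\ge2$ functions $f_1,\dots,f_K$, each with its own oracle. Put $f_i^*=\min_{\mathcal X}f_i$ and $\Delta_i=f_i^*-\min_jf_j^*$. At each step the agent queries one function at one point. It succeeds if it finally returns an index $i$ with $\Delta_i\le\eps$.

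\section{Lower bounds for stochastic setups}

Constant functions with noisy values form an ordinary bandit problem. Hence BFI needs $\Omega(Ks^2)$ queries, even with unbiased oracles, once $s$ and the inverse failure probability exceed absolute constants~\cite{mt}. The next bound involves both dimension and noise.

\begin{theorem}[Lower bound for inexact oracles]\label{thm:lower}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\delta=\eps/400$ and $d\ge2$, and let $r$ be an integer with
\[
2\le r\le \frac{c_1d}{\log d},\qquad \frac{MR}{\eps}\ge C_1\sqrt{dr},\qquad s\ge C_1r^{3/2}\sqrt{\log d}.
\]
An algorithm that succeeds with probability $2/3$ for all $\delta$-inexact oracles needs at least $c_1dr/\log d$ queries to find an $\eps$-minimizer of one function. It needs at least $c_1Kdr/\log d$ queries to solve BFI.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The last condition allows $r$ of order $s^{2/3}/\log^{1/3}d$.

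\section{The algorithm}

Our main result is a base optimizer. Table~\ref{tab} compares it with earlier ones.

\begin{theorem}\label{thm:upper}
For unbiased oracles, there is an algorithm that finds an $\eps$-minimizer with probability at least $2/3$ using
\[
\tO\bigl(d+ds^{2/3}+s^2\bigr)
\]
queries. For $\delta$-inexact oracles with $\delta\le\eps/100$, there is one using $\tO(d+ds^{2/3}+s^{8/3})$ queries, which is $\tO(Q(\eps))$ when $d\ge s^2$. Neither algorithm uses function values.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Queries for one function, up to logarithmic factors.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Oracle & Queries\\
\midrule
Stochastic gradient descent & unbiased & $(MR/\eps)^2+s^2$\\
Minibatch cutting planes~\cite{marsden} & unbiased & $d+ds^2$\\
Theorem~\ref{thm:upper} & unbiased & $d+ds^{2/3}+s^2$\\
Theorems~\ref{thm:lower} and~\ref{thm:upper} & inexact, $\log d\ll s^2\le d$, large $M$ & $ds^{2/3}$ (optimal)\\
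\bottomrule
\end{tabular}
\end{table}

\subsection{Reduction to a Bayesian problem}\label{sec:red}

Rescale so that $R=\eps=1$, and assume $M\ge1$. Set
\[
L=\lceil C_0\log(2+d+M+\sigma)\rceil,\qquad \eta=L^{-A},\qquad \tau=e^{-L}.
\]
Here $A$ is a large absolute constant, and $C_0$ is large in terms of $A$. Let $k$ be the least power of $4$ with $k\ge1/\eta$ and $\eta k^{3/2}\ge\sigma+1$. Let $n$ be the least power of $2$ with
\[
n\ge\max(d,k^2)\ \text{ (unbiased case)},\qquad n\ge\max(d,k^3)\ \text{ (inexact case)}.
\]
It suffices to use $\tO(nk)$ queries.

We write $a\lesssim b$, or $a=O^*(b)$, if $a\le L^cb$ for an absolute $c$ \emph{that does not depend on $A$ or $C_0$}. Thus $O^*(\eta^{1/8})$ is as small as we wish. A quantity is \emph{negligible} if it is at most $e^{-\Omega(L)}(nM)^{O(1)}$.

Fix a $\tau$-net $\cN$ of the ball with $\log|\cN|\lesssim d$, and move every query to its nearest net point. Project each returned gradient onto the ball of radius $M+\sigma^2/\tau$, and round it to a finite $\tau$-net of that ball. This moves the mean by at most $2\tau$ and raises the standard deviation by at most $\tau$. From now on $\nabla$ is the mean of the processed answer, and we use the variance bound $\sigma=\eta k^{3/2}$. For $x,z$ in the ball,
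\begin{equation}\label{eq:sub}
\ip{\nabla}{z-x}\le f(z)-f(x)+\delta',\qquad \delta'=\delta+O(M\tau)\le0.02 .
\end{equation}

An instance $\omega$ is a function together with its oracle. Put $F=f-\min f$. To each instance attach a target $X\in\cN$ with
\[
\|X\|\le1-\frac1{200M},\qquad F(X)\le0.01 .
\]
For a given query budget there are now finitely many deterministic algorithms. Suppose that for each finitely supported prior one of them succeeds with probability $3/4$. By the minimax theorem, for each finite set of instances some mixture succeeds with probability $3/4$ on all of them. By compactness of the simplex, one mixture does so on all instances. We may therefore assume that $\omega$ has a known prior.

\subsection{The base optimizer}

Let $\mu$ be the current posterior. Let $y=X+k^{-1/2}\zeta_0$, where $\zeta_0$ is an independent standard Gaussian vector. The variable $y$ is never observed. The capacity of the Gaussian channel gives $I(X;y)\le k/2$.

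Define $J$ by $2^J=n/k$, and put $\bar J=10L$. A \emph{chain} is a sequence $W_0=X,W_1,\dots,W_{\bar J}$ in which each term is a function of the previous one and $W_{\bar J}$ is constant. Given a chain, put
\[
U_j=\begin{cases}(W_j,y),&j\le J,\\ W_j,&j>J,\end{cases}\qquad
m_j=\E[X\mid U_j],\qquad \Sigma_j=\E(X-m_j)(X-m_j)^\top+\tau I .
\]
With $S=\frac12\E\,(1,X)(1,X)^\top$, define
\begin{gather*}
\Phi(\mu)=\min_{\text{chains}}\Bigl\{\sum_{j=0}^{\bar J}2^jI(X;U_j)+\sum_{j=1}^{\bar J}\log\det(\Sigma_j/\tau)\Bigr\},\qquad
\Psi(\mu)=-\tr S\log S,\\
V=k\,\Phi+nk\,\Psi .
\end{gather*}
The chain with constant $W_1$ shows that $0\le\Phi\lesssim n$. Since $\tr S\le1$, we have $0\le\Psi\lesssim1$. Hence $0\le V\lesssim nk$.

An \emph{experiment} is a randomized adaptive procedure that makes a bounded number of queries, at least one. Its \emph{cost} is the expected number of queries. Its outcome $O$ is everything drawn or observed during it, and $\mu^O$ is the resulting posterior. Its \emph{gain} is $V(\mu)-\E V(\mu^O)$.

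\begin{algorithm}[ht]
\caption{Base optimizer for a known prior}\label{alg}
\begin{algorithmic}[1]
\WHILE{some experiment has gain larger than $\eta$ times its cost}
\STATE Run it and update the posterior.
\ENDWHILE
\STATE Return the point $x\in\cN$ with the largest posterior probability of $F(x)\le1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stall}
If every experiment has gain at most $\eta$ times its cost, then some $x\in\cN$ satisfies $\PP_\mu(F(x)\le1)\ge0.85$.
\end{lemma}

\noindent\emph{Proof idea.}
If a gradient varies by at most $\sqrt k$ across the posterior, then one query at a suboptimal point lowers $\Phi$ by about $1/k$. Otherwise we want to use the gradient as a cut. Averaging $k$ samples leaves an error of size $k$, which is too large. However, at most $k$ directions have posterior variance above $1/k$, and outside them the error is only $\sqrt k$.

We show that the gradient can simply be deleted in those $k$ directions. To see this, query at the mean of a slightly tilted posterior. Either the query is informative, or the function is flat in these directions and the deleted part was small. So each unit of $\Phi$ costs about $k\approx s^{2/3}$ queries. The complete proof is in Appendix~\ref{app:upper}.

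\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The gains telescope, so Algorithm~\ref{alg} makes at most $(\sup V)/\eta$ queries in expectation. Stop it after ten times that number, which is $\tO(nk)$. By Markov's inequality and Lemma~\ref{lem:stall}, it succeeds with probability at least $3/4$. Section~\ref{sec:red} removes the prior.
\end{proof}

\subsection{Stochastic BFI}

\begin{theorem}\label{thm:bfi}
With unbiased oracles, BFI can be solved with probability $1-\alpha$ using
\[
\tO\Bigl(\sum_{i=1}^KQ\bigl(\max(\Delta_i,\eps)\bigr)\Bigr)
\]
queries on the success event, and $\tO(KQ(\eps))$ queries always. The same holds for $\delta$-inexact oracles if $\delta\le\eps/400$ and $d\ge s^2$.
\end{theorem}

\begin{proof}
We combine confidence bounds from a base optimizer~\cite{dorn} with successive elimination~\cite{evendar}. Start with an accuracy $\eps'=2^\ell\eps/4$, where $\ell\ge0$ is least such that $\eps'\ge\sigma R$. Halve it after each round, and finish with the round $\eps'=\eps/4$.

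In a round, run the base optimizer $O(\log(K(\ell+1)/\alpha))$ times on each active function. Estimate the value of each output to within $\eps'/2$ by a median of means, and let $\hat f_i$ be the smallest estimate. This costs $\tO(Q(\eps'))$ per function. With probability $1-\alpha$, in all rounds,
\[
\hat f_i-\tfrac32\eps'\le f_i^*\le\hat f_i+\tfrac12\eps'.
\]
Eliminate each function whose lower bound exceeds the upper bound of another. An optimal function is never eliminated, and every survivor has $\Delta_i\le4\eps'$. So any final survivor is correct. After the first round, $f_i$ is active only while $\eps'\ge\max(\Delta_i,\eps)/8$. The first round costs $\tO(d)$ per function.
\end{proof}

\begin{corollary}\label{cor}
Fix a small constant failure probability. For an absolute constant $C_2$, the minimax query complexity of BFI is
\begin{itemize}
\item $\widetilde\Theta(Ks^2)$ for unbiased oracles, if $s\ge C_2d^{3/4}$;
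\item $\widetilde\Theta(Kds^{2/3})$ for $(\eps/400)$-inexact oracles, if $C_2\log(2d)\le s^2\le d$ and $MR/\eps\ge C_2\sqrt d\,s^{1/3}$.
\end{itemize}
\end{corollary}

\section{Conclusion and limitations}

Noise raises the cost of each of the $\tO(d)$ cuts by a factor of at most about $s^{2/3}$, and the statistical cost $s^2$ is paid only once per function. At high accuracy, selecting among $K$ nonsmooth convex models therefore costs the same, up to logarithms, as selecting among $K$ numbers.

\paragraph{Limitations.}
The optimizer comes from a minimax argument, and we give no efficient implementation. The power of the logarithm is large. Optimality of the exponent $2/3$ is proved for inexact oracles only, and that proof uses the oracle's freedom to choose approximate subgradients adaptively. For unbiased oracles and $1\ll s\ll d^{3/4}$, we do not show that \eqref{eq:Q} is tight.

\begin{thebibliography}{99}\small
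\bibitem{evendar} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7, 2006.
\bibitem{dorn} Y. Dorn, A. Katrutsa, I. Latypov, A. Soboleva. Functional multi-armed bandit and the best function identification problems. arXiv:2503.00509, 2025.
\bibitem{ny} A. Nemirovsky, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{gladin} E. Gladin, A. Gasnikov, E. Ermakova. Vaidya's method for convex stochastic optimization problems in small dimension. \emph{Math. Notes} 112, 2022.
\bibitem{sz} A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. \emph{NeurIPS}, 2023.
\bibitem{obozov} M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem{marsden} A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
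\bibitem{rvr} D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR} 17, 2016.
\bibitem{bdkp} S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem{aav} A. Asadi, E. Abbe, S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem{em} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{bjlls} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{rh} N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem{dgn} O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.
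\bibitem{dg} P. Dvurechensky, A. Gasnikov. Stochastic intermediate gradient method for convex problems with stochastic inexact oracle. \emph{J. Optim. Theory Appl.} 171, 2016.
\bibitem{mt} S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR} 5, 2004.
\end{thebibliography}

\appendix

\section{Additional proofs for the upper bound}\label{app:upper}

This appendix proves Lemma~\ref{lem:stall}. Fix $\mu$ and a chain attaining $\Phi(\mu)$. Let $\bar x$ and $C$ be the mean and covariance of $X$, so $\tr C<1$. For a fixed vector $g$, define
\[
|g|_\Sigma=\max_{1\le j\le\bar J}\frac{\|g\|_{\Sigma_j}}{\sqrt{2^jk}},\qquad
\|g\|_*=|g|_\Sigma+\frac{\E_\mu|\ip g{X-\bar x}|}{\sqrt k}.
\]
Since $\Sigma_j\preceq C+\tau I$,
\begin{equation}\label{eq:star}
\|g\|_*\le(2\|g\|_C+\sqrt\tau\|g\|)/\sqrt k .
\end{equation}

\subsection{Consequences of a small gain}

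For an experiment, let $\gamma_\Phi$ and $\gamma_\Psi$ be the expected decreases of $\Phi$ and $\Psi$. Let $\E'$ denote expectation with $(X,y)$ replaced by a copy independent of $O$. Put $\psi(r)=r-1-\log r$, and read $0/0$ as $1$.

\begin{lemma}\label{lem:gain}
Let $Y_0=0$, and let $Y_1,\dots,Y_{\bar J}$ be functions of $(O,X)$ such that $(W_j,Y_j)_j$ is a chain for each $O$. Let $\Sigma_j^O$ be the matrices of this chain under $\mu^O$. Let $B_j$ be either $\Sigma_j^O$ or
\[
\widetilde\Sigma_j=\E[(X-m_j)(X-m_j)^\top\mid O]+\tau I .
\]
Then for every $O$-measurable vector $h$,
\[
\sum_{j\ge0}2^jI(O;U_j)+\sum_{j\ge1}\E\,\psi\Bigl(\frac{h^\top B_jh}{h^\top\Sigma_jh}\Bigr)\le\gamma_\Phi+\sum_{j\ge1}2^jH(Y_j).
\]
In particular, $\gamma_\Phi\ge0$.
\end{lemma}

\begin{proof}
Bound $\Phi(\mu^O)$ using the given chain. The variables $O$ and $U_j$ are independent given $X$, so
\[
I(X;U_j,Y_j\mid O)\le I(X;U_j)-I(O;U_j)+H(Y_j).
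\]
Conditional means minimize the error matrix. Hence $\Sigma_j^O\preceq B_j\preceq\widetilde\Sigma_j$, and also $\E\widetilde\Sigma_j=\Sigma_j$. It follows that
\[
\log\det\Sigma_j-\E\log\det\Sigma_j^O\ge\E\bigl[\tr(\Sigma_j^{-1}B_j)-d-\log\det(\Sigma_j^{-1}B_j)\bigr].
\]
The bracket is the sum of $\psi$ over the eigenvalues of $\Sigma_j^{-1}B_j$. As $\psi$ is convex and nonnegative, this is at least $\psi$ of any Rayleigh quotient.
\end{proof}

We use two elementary inequalities. Let $G$ be a function of $(O,U_j)$ and put $\iota=I(O;U_j)$. Then
\begin{equation}\label{eq:hel}
|(\E-\E')G|\le\sqrt{2\iota\,(\E G^2+\E'G^2)},\qquad
|(\E-\E')G|\le2\sqrt{\iota\,\E'G^2}+\iota\sup|G| .
\end{equation}
Indeed, the two densities $p,q$ satisfy $\int(\sqrt p-\sqrt q)^2\le\iota$. Apply Cauchy--Schwarz to $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and to $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$.

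\begin{lemma}\label{lem:phi}
Let $g,x$ be $O$-measurable with $|g|_\Sigma\le\Lambda$, and put $Z_j=\ip g{x-m_j}$. Let $\varphi$ be $1$-Lipschitz, and let $z$ be a function of $(O,U_j)$ with $|z|\le1$. Then
\[
\bigl|(\E-\E')\bigl[z\bigl(\varphi(Z_j)-\varphi(Z_{j+1})\bigr)\bigr]\bigr|\lesssim\sqrt{k\gamma_\Phi\bigl(\E|g|_\Sigma^2+\Lambda^2\gamma_\Phi\bigr)} .
\]
The same bound holds for $|(\E-\E')\varphi(\ip g{x-X})|$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:gain} with $Y_j=0$ and $B_j=\widetilde\Sigma_j$. It gives $I(O;U_j)\le2^{-j}\gamma_\Phi$. Since $r\le2+2\psi(r)$, it also gives
\[
\E\ip g{X-m_j}^2\le2^{j+1}k\bigl(\E|g|_\Sigma^2+\Lambda^2\gamma_\Phi\bigr).
\]
Under $\E'$ this bound holds by the definition of $|g|_\Sigma$. For $j=0$ the left side vanishes. Now use $|Z_j-Z_{j+1}|\le|\ip g{X-m_j}|+|\ip g{X-m_{j+1}}|$ and the first inequality in \eqref{eq:hel}. For the last claim, take $z=1$ and sum over $j$. Here $m_0=X$, and $Z_{\bar J}$ depends only on $O$.
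\end{proof}

\begin{lemma}\label{lem:psi}
We have $\gamma_\Psi\ge0$. Put $\hat X=(1,X-\bar x)$ and $\hat C=\operatorname{diag}(1,C)$. For every $O$-measurable matrix $B$ and vector $b$,
\begin{align}
|(\E-\E')\hat X^\top B\hat X|&\le3\sqrt{\gamma_\Psi}\Bigl(\sqrt{\E\|B\hat X\|^2}+\sqrt{\E\|\hat C^{1/2}B\|_F^2}\Bigr),\label{eq:psi1}\\
\E|\ip b{X-\bar x}|&\le\E\|b\|_C+3\sqrt{\gamma_\Psi\,\E\|b\|^2}.\label{eq:psi2}
\end{align}
\end{lemma}

\begin{proof}
Let $S_O$ be the matrix $S$ of $\mu^O$, and put $\Gamma=S_O^{1/2}-S^{1/2}$. Since $\E S_O=S$,
\[
\gamma_\Psi=\E\tr(S_O\log S_O-S_O\log S-S_O+S)\ge\E\|\Gamma\|_F^2 .
\]
For the inequality, expand in the two eigenbases and use $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$.

Write $\hat X=T(1,X)/\sqrt2$ with $\|T\|\le3$, and put $B'=T^\top BT$. From $S_O-S=S_O^{1/2}\Gamma+\Gamma S^{1/2}$ we get
\[
|\tr B'(S_O-S)|\le\|\Gamma\|_F\bigl(\|B'S_O^{1/2}\|_F+\|S^{1/2}B'\|_F\bigr).
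\]
The squares of the last two norms are at most $9\E[\|B\hat X\|^2\mid O]$ and $9\|\hat C^{1/2}B\|_F^2$. Similarly,
\[
\E\bigl[|\ip b{X-\bar x}|\mid O\bigr]\le\|S_O^{1/2}T^\top(0,b)\|\le\|b\|_C+3\|\Gamma\|_F\|b\| .
\]
Both claims follow by Cauchy--Schwarz.
\end{proof}

From now on assume the hypothesis of Lemma~\ref{lem:stall}. Every experiment then satisfies
\begin{equation}\label{eq:stall}
\gamma_\Phi\le\frac{\eta\cdot\mathrm{cost}}k,\qquad \gamma_\Psi\le\frac{\eta\cdot\mathrm{cost}}{nk}.
\end{equation}

\subsection{Probes}

Work in an eigenbasis of $C$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $i\lambda_i<1$. Let $P_\lambda$ project onto the eigenvectors with eigenvalue at least $\lambda$. Its rank is less than $1/\lambda$. For $\lambda\ge1/k$,
\begin{equation}\label{eq:proj}
\|P_\lambda g\|\le\lambda^{-1/2}\|P_\lambda g\|_C,\qquad \|P_\lambda g\|_C\le2k\|g\|_* .
\end{equation}
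The second bound follows from the first and from
\[
\|P_\lambda g\|_C^2=\E_\mu\ip g{X-\bar x}\ip{P_\lambda g}{X-\bar x}\le2\sqrt k\,\|g\|_*\|P_\lambda g\| .
\]

A \emph{probe} of type $(\lambda,\beta)$ is the point $x$ obtained from a fresh standard Gaussian vector $\zeta$ by
\[
v=\beta\sqrt\lambda\,C^{-1/2}P_\lambda\zeta,\qquad u=Cv,\qquad x=\bar x+u .
\]
With the weight $w=1+\ip v{X-\bar x}$ we have $x=\E_\mu[wX]$ for fixed $v$. The probe is \emph{coarse} if $\beta=1/L$ and \emph{fine} if $\beta=1/L^2$.

The \emph{batch} is the following experiment, of cost $O^*(1)$.
\begin{enumerate}
\item For each $\lambda\in\{1/k,4/k,\dots,1/4\}$, draw $L$ coarse and $L$ fine probes.
\item Query each probe $L$ times. Let $\tilde g$ minimize $\|\cdot\|_*$ among the vectors of norm at most $2M$ that lie within $3\sigma$ of more than half of the answers. If there is no such vector, put $\tilde g=0$.
\item Finally, take one more sample $g$ at each probe.
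\end{enumerate}
A \emph{batch event} is an event determined by the first two steps. For a probe with oracle mean $\nabla$, put
\[
N=\|\tilde g\|_*,\qquad D=\ip\nabla{x-X}.
\]
Outside an event of negligible probability, every probe satisfies
\begin{equation}\label{eq:good}
\begin{gathered}
|v_j|\le1,\quad \|v\|\le\lambda^{-1/2},\quad \|v\|_C\le1,\quad \|u\|\le\sqrt\lambda,\quad \|x\|\le1-\tfrac1{400M},\\
|\ip v{y-\bar x}|\le\tfrac18,\qquad \max_i\Bigl|\sum_{j\le i}v_j(X-\bar x)_j\Bigr|\le\tfrac18,\\
\|\tilde g-\nabla\|\le6\sigma,\qquad N\le\|\nabla\|_*,\qquad D\ge F(x)-0.03 .
\end{gathered}
\end{equation}
The first two lines are Gaussian tail bounds, since the $v_j$ are independent with variance at most $\beta^2$. They also hold under $\E'$. For $\|x\|$, note that $\E_\mu|w|-1$ is nonnegative and has negligible mean. For the last line, each answer is within $3\sigma$ of $\nabla$ with probability at least $8/9$. So $\nabla$ is admissible in the definition of $\tilde g$, except with negligible probability. The bound on $D$ follows from \eqref{eq:sub}.

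Given $\omega$ and the Gaussian vectors, all quantities below have second moments polynomial in $n$, $M$ and the norms of those vectors. Exceptional events of negligible probability therefore contribute negligible amounts, and we omit them.

For a fixed probe and a random vector $b$, define the linear functional
\[
\cT(b)=\E[w\ip b{x-X}].
\]
If $b$ is computed from the batch, the same expression under $\E'$ is zero. By \eqref{eq:good}, $wD\ge\frac78|D|-0.06$. Hence for every event $\cE$,
\begin{equation}\label{eq:absorb}
\E[\one_\cE|D|]\le0.1\,\PP(\cE)+\tfrac85\Bigl(\cT(\one_\cE\nabla)-\tfrac14\E[\one_\cE|D|]\Bigr).
\end{equation}

\begin{lemma}\label{lem:depth}
Fix a probe of type $(\lambda,\beta)$. For every vector $b$ computed from the batch with $\|b\|\le\|g\|+\|\tilde g\|$,
\begin{equation}\label{eq:d1}
|\cT(b)|\lesssim\sqrt{\frac{\eta}{nk}\bigl(\E\|b\|^2+\lambda^{-1}\E\|b\|_C^2\bigr)}.
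\end{equation}
Let $\cE$ be a batch event on which $N\le\Lambda$, where $\Lambda\ge1$. Put $p=\PP(\cE)$ and $a^2=\E[\one_\cE(1+N^2)]+\eta\Lambda^2/k$. Then
\begin{align}
\cT(\one_\cE\tilde g)&\le\tfrac14\E[\one_\cE|D|]+O^*(\sqrt\eta\,a),\label{eq:d2}\\
\E[\one_\cE|D|]&\le0.1\,p+O^*\bigl(\sqrt\eta\,a+\sqrt{\eta pk^3/n}\bigr),\label{eq:d3}\\
\E[\one_\cE\ip\nabla u]&\le\E[\one_\cE|D|]+O^*(\sqrt\eta\,a).\label{eq:d4}
\end{align}
\end{lemma}

\begin{proof}
The batch has $\gamma_\Phi\lesssim\eta/k$ and $\gamma_\Psi\lesssim\eta/(nk)$. For \eqref{eq:d1}, apply \eqref{eq:psi1} to
\begin{equation}\label{eq:B}
B=\begin{pmatrix}\ip bu&\ip bu\,v^\top\\-b&-bv^\top\end{pmatrix}.
\end{equation}
Here $\hat X^\top B\hat X=w\ip b{x-X}$ and $\|B\hat X\|\lesssim\|b\|$. Since $|\ip bu|\le\|b\|_C$, also $\|\hat C^{1/2}B\|_F\lesssim\lambda^{-1/2}\|b\|_C$.

For \eqref{eq:d2}, put $Z_j=\one_\cE\ip{\tilde g}{x-m_j}$ and $z=\ip v{y-\bar x}$. The noise in $y$ is centered and independent of everything else, so
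\[
\cT(\one_\cE\tilde g)=(\E-\E')Z_0+(\E-\E')[zZ_0].
\]
The first term is $O^*(\sqrt\eta a)$ by Lemma~\ref{lem:phi}. In the second, write $Z_0=\varphi(Z_0)+\varrho(Z_0)$, where $\varphi$ clips to $[-k^{3/2},k^{3/2}]$.

On $\cE$ we have $|Z_0-D|\le12\sigma\le k^{3/2}$, so $|\varrho(Z_0)|\le\one_\cE|D|$. Lemma~\ref{lem:phi}, applied to $|\varrho|$, gives $\E'|\varrho(Z_0)|\le\E[\one_\cE|D|]+O^*(\sqrt\eta a)$. As $|z|\le1/8$, the part $z\varrho(Z_0)$ contributes at most $\frac14\E[\one_\cE|D|]+O^*(\sqrt\eta a)$.

The weight $z$ is a function of $(O,U_j)$ for every $j\le J$. So Lemma~\ref{lem:phi} lets us replace $z\varphi(Z_0)$ by $G=z\varphi(Z_J)$ at a cost $O^*(\sqrt\eta a)$. We have
\[
|\ip{\tilde g}u|=|\E_\mu\ip{\tilde g}{X-\bar x}\ip v{X-\bar x}|\le\sqrt kN
\]
up to a negligible term. By Jensen's inequality,
\[
\E'G^2\le k^{3/2}\,\E'|Z_0|\le2k^2\,\E[\one_\cE N]\le2na^2 .
\]
Moreover, $I(O;U_J)\le2^{-J}\gamma_\Phi\lesssim\eta/n$. The second inequality in \eqref{eq:hel} gives
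\[
|(\E-\E')G|\lesssim\sqrt\eta\,a+\eta k^{3/2}/n\lesssim\sqrt\eta\,a .
\]
This proves \eqref{eq:d2}.

The sample $g$ is fresh, so $\cT(\one_\cE\nabla)=\cT(\one_\cE\tilde g)+\cT(e)$ with $e=\one_\cE(g-\tilde g)$. Also $\E\|e\|^2\lesssim pk^3$. Now \eqref{eq:absorb}, \eqref{eq:d1} and \eqref{eq:d2} give \eqref{eq:d3}.

Finally, $\ip\nabla u=D+\ip\nabla{X-\bar x}$. Split $\one_\cE\nabla$ in the last term in the same way. Bound the first part by Lemma~\ref{lem:phi}, and the second by \eqref{eq:psi1} with $B=(0,e)(1,0)^\top$. This gives \eqref{eq:d4}.
\end{proof}

\subsection{Cuts}

The next lemma says that a large gradient yields a useful cut, unless $D$ is large or the gradient is large in the directions of high variance.

\begin{lemma}\label{lem:cut}
Fix a probe and $\Lambda\ge1$, and put $P=P_{\Lambda^2/k}$. There is no batch event $\cE$ of probability $p\ge\sqrt\eta/k$ on which $N>\Lambda$ and for which
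\[
\E\bigl[\,|D|+\|P\nabla\|_C\mid\cE\bigr]\lesssim\theta_0:=\eta^{1/4}\sqrt k\,\Lambda .
\]
\end{lemma}

\begin{proof}
Suppose there is one. On $\cE$, take $k$ more samples at the probe, and let $\hat g=\nabla+\xi$ be their mean. Then $\E[\|\xi\|^2\mid\cE]\le\eta^2k^2$. Put
\[
h=(I-P)\hat g,\qquad b=\nabla-h=P\nabla-(I-P)\xi=P\hat g-\xi .
\]
Let $\cE_1=\cE\cap\{\|P\hat g\|\le k\Lambda,\ \|x\|\le1\}$. By \eqref{eq:proj} and Markov's inequality, $\PP(\cE_1)\ge p/2$. Since $\|(I-P)\xi\|_C\le\Lambda\|\xi\|/\sqrt k$,
\begin{equation}\label{eq:b}
\E[\one_{\cE_1}\|b\|_C]\lesssim p\theta_0,\qquad \E[\one_{\cE_1}\|b\|^2]\lesssim pk^2\Lambda^2 .
\end{equation}

\emph{The target is close to the observed hyperplane.}
Consider the longer experiment that takes another $k^2$ samples on $\cE_1$. It estimates $b$ with root mean square error at most $\eta\sqrt k$. Its cost is $O^*(1+pk^2)\lesssim pk^2/\sqrt\eta$, so $\gamma_\Psi\lesssim\sqrt\eta\,p/k$ by \eqref{eq:stall}. Apply \eqref{eq:psi2} to the estimate of $\one_{\cE_1}b$. With \eqref{eq:b}, this gives $\E[\one_{\cE_1}|\ip b{X-\bar x}|]\lesssim p\theta_0$. Since $|\ip bu|\le\|b\|_C$, the variable
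\[
Y=\one_{\cE_1}\ip h{x-X}=\one_{\cE_1}\bigl(D-\ip b{x-X}\bigr)
\]
satisfies $\E|Y|\lesssim p\theta_0$.

\emph{Refining the chain.}
Return to the shorter experiment, which ends with $\hat g$. Its cost is $O^*(1+pk)$, so $\gamma_\Phi\lesssim\sqrt\eta\,p$. Put $\theta=\eta^{1/8}\sqrt k\Lambda$. For $j\ge1$, let $Y_j$ be $Y$ rounded toward zero to a multiple of $2^j\theta$. Then $Y_{j+1}$ is a function of $Y_j$. Also $Y_{\bar J}=0$, because $|Y|\le e^{3L}$. So Lemma~\ref{lem:gain} applies.

The variable $Y_j$ takes $e^{O(L)}$ values, and $\PP(Y_j\ne0)\le\E|Y|/(2^j\theta)\lesssim2^{-j}\eta^{1/8}p$. Hence $\sum_j2^jH(Y_j)\lesssim\eta^{1/8}p$, and
\[
\sum_{j\ge1}\E\,\psi\bigl(h^\top\Sigma_j^Oh\big/h^\top\Sigma_jh\bigr)\lesssim\eta^{1/8}p,
\]
where we put $h=0$ off $\cE_1$. On the other hand, $(Y-Y_j)^2\le2^j\theta|Y|$ gives
\[
h^\top\Sigma_j^Oh\le2^j\theta\,\E[|Y|\mid O]+\tau\|h\|^2 .
\]
By Markov's inequality, the following hold outside an $O$-measurable event of probability $O^*(\eta^{1/8}p)$: all the ratios above are at least $1/2$, $\E[|Y|\mid O]\le\theta$, and $\tau\|h\|^2\le\theta^2$. So there is an $O$-measurable event $\cE_2\subset\cE_1$ of probability at least $p/4$ on which
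\[
|h|_\Sigma\le2\theta/\sqrt k=2\eta^{1/8}\Lambda .
\]

\emph{Conclusion.}
Apply Lemma~\ref{lem:phi} to $\one_{\cE_2}h$ with $\varphi=|\cdot|$. It gives $\E'[\one_{\cE_2}|\ip h{x-X}|]\lesssim p\theta_0$. For fixed $h$ we have $\E_\mu|\ip h{X-\bar x}|\le2\E_\mu|\ip h{x-X}|$. Therefore $\E[\|h\|_*\mid\cE_2]\lesssim\eta^{1/8}\Lambda$. By \eqref{eq:star} and \eqref{eq:b}, the same bound holds for $b$, and hence for $\nabla=h+b$. This contradicts $\|\nabla\|_*\ge N>\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stall}}

\paragraph{Step 1: very large gradients are rare.}
Fix a probe and a power of two $\Lambda\ge\sqrt k$. Suppose that $\cE=\{\Lambda<N\le2\Lambda\}$ has probability $p\ge\sqrt\eta/k$. By \eqref{eq:d3},
\[
\E[|D|\mid\cE]\lesssim1+\Lambda\sqrt{\eta/p}\lesssim\eta^{1/4}\sqrt k\Lambda .
\]
As $P_{\Lambda^2/k}=0$, this contradicts Lemma~\ref{lem:cut}. There are $O(L)$ relevant values of $\Lambda$, so
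\begin{equation}\label{eq:rare}
\PP(N>\sqrt k)\lesssim\sqrt\eta/k .
\end{equation}

\paragraph{Step 2: a likely batch event.}
Let $\Pi$ be the indicator that every probe has $N\le\sqrt k$ and every coarse probe has $\ip{\tilde g}u\le k^{3/2}\sqrt\lambda$. Let $\cE$ be the event that a given coarse probe meets the first condition but not the second. On $\cE$ we have $\ip\nabla u\ge k/2$. By \eqref{eq:d3} and \eqref{eq:d4}, $k\,\PP(\cE)\lesssim1+\sqrt{\eta k}$. Using $k\ge1/\eta$ and \eqref{eq:rare}, we obtain
\begin{equation}\label{eq:Pi}
\PP(\Pi=0)\lesssim\eta .
\end{equation}

\paragraph{Step 3: fine probes have small $|D|$.}
Put $t^2=1+\sum\E[\Pi N^2]$, where the sum is over the fine probes. We claim that each fine probe satisfies
\begin{equation}\label{eq:fine}
\E[\Pi|D|]\le0.1+O^*(\sqrt\eta\,t).
\end{equation}
In the inexact case $n\ge k^3$, and this is \eqref{eq:d3} with $\Lambda=\sqrt k$.

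Now let the oracle be unbiased. Let the probe have scale $\lambda$, and put $P=P_\lambda$. Write $\Pi=\Pi'\chi$, where $\chi=\one\{N\le\sqrt k\}$ refers to this probe and $\Pi'$ to all the others. Given $\omega$, the indicator $\Pi'$ is independent of this probe. We need two facts.

\emph{(a) On $\{\Pi'=1\}$ we have $\|P\nabla\|_C\lesssim k^{3/2}$, except with negligible probability.}
Let $\mathcal S$ be the convex set of those $\zeta$ whose coarse probe of scale $\lambda$ lies in the ball and has value at most $f(\bar x)+3k^{3/2}\sqrt\lambda$. If $\Pi'=1$, then by \eqref{eq:sub} all $L$ such probes come from $\mathcal S$. So, up to a negligible event, $\mathcal S$ has Gaussian measure at least $0.9$.

The set $\mathcal S_0=\mathcal S\cap(-\mathcal S)$ then has measure at least $0.8$. It contains the unit ball, because a slab of half-width $1$ has measure below $0.7$. Its gauge is therefore $1$-Lipschitz with median at most $1$. By Gaussian concentration, $\zeta/L\in\frac12\mathcal S_0$ except with negligible probability. Our fine probe is the coarse probe of $\zeta/L$, and the ball of radius $1/2$ around $\zeta/L$ lies in $\mathcal S_0$. By convexity and symmetry, $|f-f(\bar x)|\le3k^{3/2}\sqrt\lambda$ on the probes from $\mathcal S_0$. Now \eqref{eq:sub} gives $\sqrt\lambda\|P\nabla\|_C/(2L)\le7k^{3/2}\sqrt\lambda$.

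\emph{(b) The matrix $\E[P\nabla\,v^\top\mid\omega]$ is symmetric, up to a negligible error.}
Extend $f$ to a convex $M$-Lipschitz function on $\bbR^d$. Put $\phi(\zeta)=f(x)$ and $G=\beta\sqrt\lambda\,C^{1/2}P\nabla$. With $\rho=\sqrt\tau$, inequality \eqref{eq:sub} places both $G_i$ and $\partial_i\phi$ between
\[
\frac{\phi(\zeta)-\phi(\zeta-\rho e_i)-\delta'}\rho\qquad\text{and}\qquad\frac{\phi(\zeta+\rho e_i)-\phi(\zeta)+\delta'}\rho .
\]
The Gaussian smoothing of $\phi$ has second derivatives at most $M$. So the expected length of this interval is at most $M\rho+2\delta'/\rho$, which is negligible because $\delta=0$. Integration by parts shows that $\E[\zeta_j\partial_i\phi]$ is symmetric in $i,j$. Finally, $\nabla_iv_j=G_i\zeta_j/\sqrt{\lambda_i\lambda_j}$ on the range of $P$. This proves (b).

Now decompose
\[
\cT(\Pi\nabla)=\cT(\Pi\tilde g)-\cT(\Pi P\tilde g)+\cT\bigl(\Pi(I-P)(g-\tilde g)\bigr)-\cT\bigl(\Pi'(1-\chi)Pg\bigr)+\cT(\Pi'Pg).
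\]
The first term is bounded by \eqref{eq:d2}, with $a\lesssim t$. The vectors $b$ in the next three terms satisfy
\begin{equation}\label{eq:three}
\E\|b\|^2+\lambda^{-1}\E\|b\|_C^2\lesssim k^3t^2\le nkt^2 .
\end{equation}
For the second term this follows from \eqref{eq:proj}. For the third it follows from $\|b\|_C^2\le\lambda\|b\|^2$. For the fourth it follows from (a) and \eqref{eq:rare}. By \eqref{eq:d1}, each of them is $O^*(\sqrt\eta t)$ in absolute value.

For the last term put $b=\Pi'Pg$. By \eqref{eq:three} and $\E\|g-\tilde g\|^2\lesssim k^3$, we have $\E\|b\|^2\lesssim k^3t^2$. In \eqref{eq:B}, replace $bv^\top$ by the lower triangular matrix with entries $2b_iv_j$ for $i>j$ and $b_iv_i$ on the diagonal. By (b), this changes $\E\hat X^\top B\hat X$ negligibly. It leaves $\E'\hat X^\top B\hat X$ equal to zero, because $C$ is diagonal.

For the new matrix, the bound on partial sums in \eqref{eq:good} gives $\|B\hat X\|\lesssim\|b\|$. Also $\|\hat C^{1/2}B\|_F\lesssim\|b\|$, because $\|u\|\|v\|\le1$ and
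\[
\sum_i\lambda_ib_i^2\sum_{j\le i}v_j^2\le\sum_ii\lambda_ib_i^2\le\|b\|^2 .
\]
So \eqref{eq:psi1} bounds the last term by $O^*(\sqrt\eta t)$. Together with \eqref{eq:absorb}, this proves \eqref{eq:fine}.

\paragraph{Step 4: flatness.}
Put $\kappa=1+\sqrt\eta\,t$, and fix a scale $\lambda$. Let $q(\omega)$ be the $0.9$-quantile, given $\omega$, of $F$ at a fine probe of scale $\lambda$. Except with negligible probability, one of the $L$ such probes in the batch has $F\ge q(\omega)$. By \eqref{eq:good} and \eqref{eq:fine}, $\E[\Pi q(\omega)]\lesssim\kappa$.

Take any fine probe $x=\bar x+u$, of any scale, with mean $\nabla$. A centered Gaussian variable is at least its standard deviation with probability above $0.15$. So the ball contains a point $x'=\bar x+u'$ with $F(x')\le q(\omega)$ and $\ip\nabla{u'}\ge L^{-2}\sqrt\lambda\|P_\lambda\nabla\|_C$. By \eqref{eq:sub} and $F(x)\ge0$,
\[
L^{-2}\sqrt\lambda\,\|P_\lambda\nabla\|_C\le\ip\nabla u+q(\omega)+\delta' .
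\]
Multiply by $\Pi$ and take expectations. Using \eqref{eq:d4} and \eqref{eq:fine}, we get
\begin{equation}\label{eq:flat}
\E[\Pi\|P_\lambda\nabla\|_C]\lesssim\kappa/\sqrt\lambda .
\end{equation}

\paragraph{Step 5: conclusion.}
Suppose that $t\ge\eta^{-1/4}$, so $\kappa\lesssim\sqrt\eta\,t^2$. By the definition of $t$, there are a fine probe and a power of two $\Lambda\in[1,\sqr k)$ such that
\[
\cE=\{\Pi=1,\ \Lambda<N\le2\Lambda\}\quad\text{has probability}\quad p\gtrsim t^2/\Lambda^2 .
\]
Then $p\ge\sqrt\eta/k$ and $\kappa/p\lesssim\sqrt\eta\Lambda^2$. By \eqref{eq:fine}, and by \eqref{eq:flat} with $\lambda=\Lambda^2/k$,
\[
\E\bigl[\,|D|+\|P_\lambda\nabla\|_C\mid\cE\bigr]\lesssim\frac\kappa p\cdot\frac{\sqrt k}\Lambda\lesssim\sqrt\eta\,\sqrt k\,\Lambda .
\]
This contradicts Lemma~\ref{lem:cut}.

Hence $t<\eta^{-1/4}$, and \eqref{eq:fine} gives $\E[\Pi|D|]\le0.11$. By \eqref{eq:good}, \eqref{eq:Pi} and Markov's inequality, a fine probe has $F(x)\le0.9$ with probability at least $0.85$. The probe is independent of $\omega$, so some realization of it has the same property. Its nearest net point proves the lemma.\qed

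\section{Proof of the lower bound}\label{app:lower}

\paragraph{The function.}
By scaling, take $\eps=1/4$ and $R=4\sqrt r$. Put
\[
\alpha=\delta/4,\qquad a=7/\alpha,\qquad m=\lceil d/2\rceil,\qquad q=\lceil C_3r\log d\rceil,
\]
where $C_3$ is a large constant. For small $c_1$ we have $m+q\le d$. We use coordinates $x=(z,y)\in\bbR^m\times\bbR^q$ and ignore the others.

Let $v_1,\dots,v_r$ be a uniformly random orthonormal frame in $\bbR^q$. Put $p_j=v_1+\dots+v_j$ and $H_j=\operatorname{conv}(0,p_1,\dots,p_j)$. Let $W\in\bbR^{m\times q}$ be an independent standard Gaussian matrix, conditioned on $\|W\|\le3\sqrt m$. This conditioning at most doubles any probability. Define
\[
\phi_j(z,y)=\max\Bigl\{a\|\sqrt m\,z-Wy\|_\infty,\ \ \dist(y,H_j),\ \ \max_{i\le j}\bigl(1-\ip{v_i}y\bigr)\Bigr\},\qquad f=\phi_r .
\]
The function $f$ is convex and $O(\sqrt d)$-Lipschitz. Its minimum is $0$, attained at the point $(Wp_r/\sqrt m,p_r)$ of the ball.

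\paragraph{The oracle.}
The oracle keeps a stage $j$, initially $1$. At a new point $x$ with $\phi_j(x)\ge1-\alpha$, it chooses a maximal piece of $\phi_j$. Otherwise it \emph{advances} to stage $j+1$ and chooses the piece $1-\ip{v_{j+1}}y$. It returns the value of the chosen piece, rounded to a multiple of $\alpha$, and the gradient of that piece with $N(0,a^2rI_q)$ noise added to the $y$-part. A repeated query uses the same piece. The variance is $O(r^2\log d)$, so the hypotheses on $M$ and $s$ cover this instance.

Consider the first $T=\lfloor c_4dr/\log d\rfloor$ queries, for a small constant $c_4$. Let $y^{(j)}$ be the $y$-part of the query that advances from stage $j$. Put
\[
\mathcal V_j=\operatorname{span}\bigl(v_1,\dots,v_{j-1},y^{(1)},\dots,y^{(j-1)}\bigr).
\]
At stage $j$, the unused vectors form a uniform frame orthogonal to $v_1,\dots,v_j$. Also, $\mathcal V_j$ is determined before $v_j$ is used. By concentration on the sphere and a union bound, the following hold with probability at least $0.995$.
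\begin{enumerate}
\item[(i)] For each query at stage $j$ and all $i>j$, we have $|\ip{v_i}y|\le\alpha$. If $y\notin H_j$, also $|\ip e{p_i-p_j}|\le\alpha$, where $e$ is the gradient of $\dist(\cdot,H_j)$ at $y$.
\item[(ii)] For each stage $j$ reached, the projection of $v_j$ onto $\mathcal V_j$ has norm at most $\alpha/4$.
\end{enumerate}
Under (i), the chosen piece is within $2\alpha$ of $f(x)$, and its tangent plane lies below $f+\alpha$ everywhere. So the answer is $\delta$-inexact. If (i) fails, or stage $r$ is reached, or $T$ queries have been made, the oracle \emph{switches} to exact answers at new points. It is therefore always valid. Every point answered before the switch has $f\ge1-\alpha$.

\paragraph{Stage $r$ is not reached.}
A query that advances from stage $j$ satisfies
\begin{equation}\label{eq:adv}
\|\sqrt m\,z^{(j)}-Wy^{(j)}\|_\infty<1/a,\qquad \dist(y^{(j)},H_j)<1,\qquad \ip{v_j}{y^{(j)}}>\alpha .
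\end{equation}
By the second condition, the component of $y^{(j)}$ orthogonal to $v_1,\dots,v_{j-1}$ has norm at most $2$. With the third condition and (ii), this gives
\begin{equation}\label{eq:indep}
\dist(y^{(j)},\mathcal V_j)\ge\alpha/2 .
\end{equation}

Label each answer by the chosen piece, the rounded value, and whether the stage advanced. There are $d^{O(T)}$ label sequences. Fix one with $r-1$ advances, and drop the conditioning on $W$. Run the algorithm with these labels, whether or not they are correct.

In this run, the only information about $W$ consists of samples of its rows with noise variance $r$ per entry. At least $m/2$ rows are sampled at most $r$ times. Given the run and the frame, these rows are independent Gaussian vectors with covariance at least $I/2$. Under \eqref{eq:indep}, for such a row $W_i$, the variable $\ip{W_i}{y^{(j)}}$ has variance at least $\alpha^2/8$ given its predecessors in $j$. So it lies in a given interval of length $2/a$ with probability at most $1/e$.

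Hence \eqref{eq:adv} and \eqref{eq:indep} hold for all $j<r$ with probability at most $e^{-m(r-1)/2}$. The true run coincides with the run for its own labels. A union bound shows that reaching stage $r$ while (i) and (ii) hold has probability at most
\[
2d^{O(T)}e^{-m(r-1)/2}\le0.005
\]
for small $c_4$. So, with probability at least $0.99$, all of the first $T$ queries have $f\ge1-\alpha$. Counting the output as a query proves the bound for one function.

\paragraph{From one function to $K$.}
Take $K$ independent copies of the construction. Replace $f$ by $\max(f,1/2)$ in all copies except one uniformly random copy $i^*$. The only correct answer is $i^*$. Before the switch, the same answers are valid for $f$ and for $\max(f,1/2)$.

Compare the run with the one in which all $K$ copies are truncated, which is independent of $i^*$. Suppose the algorithm makes at most $KT/20$ queries. In the comparison run, it queries $i^*$ more than $T$ times with probability at most $0.05$, and it outputs $i^*$ with probability at most $1/2$. The two runs differ with probability at most $0.05+0.01$. The success probability is therefore at most $0.56<2/3$.\qed

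\end{document}
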